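# Can the sketched greedy algorithm overfit its sketch? Sharp sizes for two-level sketching in model reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched greedy algorithm of Balabanov and Nouy selects $r$ snapshots out of $m$ using one random embedding $\Theta$ with $k$ rows. At each iteration it compresses $\Theta$ with a new random matrix $\Gamma$ with $k'$ rows. The snapshots depend on $\Theta$, and the known analysis handles this with a union bound that requires $k$ of order $r\log m$. We ask whether $\Gamma$, which was introduced to save time, also protects $\Theta$ from overfitting. For Gaussian matrices we prove that it does, for every adaptive procedure that sees $\Theta$ only through $\Gamma\Theta$: the factor in the union bound is essentially raised to the power $O(k'/k)$. The worst-case sketch size of the greedy algorithm is then of order $r\sqrt{\log m}$ if the reduced problems are solved with $\Gamma\Theta$, and $\sqrt r\log m$ if they are solved classically. If they are solved with $\Theta$ itself, then $r\log m$ is necessary, and smaller sketches can certify a wrong solution. A randomized selection rule reduces the size for the fully sketched method to $O(r+\sqrt r\log m)$.

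*Keywords:* model reduction, reduced basis, greedy algorithm, random sketching, adaptive data analysis

## 1 Introduction

Reduced basis methods approximate the solutions of $A(\mu)u(\mu)=b(\mu)$ in the span of a few snapshots. These are usually chosen one at a time, by maximizing a residual norm over a training set. Balabanov and Nouy [1] showed how to carry out this selection on a random sketch with two levels. The *outer* matrix $\Theta$ acts on high-dimensional vectors and is drawn once. The *inner* matrix $\Gamma$ acts on the stored sketch and is redrawn at each iteration, to make residual norms cheaper to evaluate.

Since the selected space depends on $\Theta$, the oblivious embedding property does not apply to it directly. Proposition 5.1 of [1] therefore takes a union bound over all subsets of $r$ snapshots. For $m\ge r^2$ this requires about $r\log m$ rows, whereas $r+\log m$ suffice for a space fixed in advance. The sequel [2] adds an a posteriori test of the sketch. We know of no better a priori bound, nor of an example showing that the extra factor is real. Here we show that the answer depends on which level is used to solve the reduced problems.

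Adaptive queries can break linear sketches [3, 4, 5]. Our counterexample borrows from [4] the idea of adding many weakly biased vectors, but it has no adversary: the problem is fixed, and the greedy algorithm builds the bad vector itself. In the other direction, private aggregation of about $\sqrt r$ independent sketches withstands $r$ adaptive queries [6, 7]. This gives a square-root law for norms, up to logarithms and with a specially designed estimator. Used as a black box for $r$-dimensional reduced problems, it needs about $r^{3/2}$ rows.

The closest general result is due to Blanc [8]. If each of $r$ adaptive queries sees $k'$ of $k$ samples and has $m$ possible answers, the answers carry at most $4rk'(m-1)/k$ units of information about the samples. The linear dependence on $m$ makes this bound too weak for a training set. We follow Blanc in comparing a procedure with one that uses half of the data. Our estimates rest on the equator sampling theorem of Klartag and Regev [9], and on their method of iterating it along a random flag of subspaces.

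Section 2 describes the algorithms, and Section 3 states the general bound. Sections 4 and 5 give sufficient and necessary sketch sizes. All proofs are collected in the Appendix.

### 1.1 Main contributions

**A replacement for the union bound.** Theorem 3.2 transfers any sufficiently probable property of a Gaussian sketch to adaptive procedures that see only $\Gamma\Theta$. Its cost has the form of Blanc's bound with $\log m$ in place of $m$, and it allows exponentially small failure probabilities. It assumes nothing about the selection rule or the ambient dimension.

**Sharp sketch sizes.** For fixed accuracy and failure probability, and $r^2\le m\le e^{r/2}$, we obtain the following worst-case orders of $k$. The precise ranges are given in Theorems 4.1, 4.2 and 5.1.

| Reduced problems solved with | $k'$ | Sufficient | Necessary |
|---|---|---|---|
| $\Theta$ (Algorithm 2 of [1]) | any $\gtrsim\log m$ | $r\log m$ (for the embedding property [1]) | $r\log m$ |
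| $\Gamma\Theta$ | $\asymp r$ | $r\sqrt{\log m}$ | $r\sqrt{\log m}$ |
| no sketch | $\asymp\log m$ | $\sqrt r\log m$ | $\sqrt r\log m$ |
| $\Gamma\Theta$, with sampled selection | $\asymp r$ | $r+\sqrt r\log m$ | $r$ |

**False certificates.** Well below the thresholds in the first two rows, there are symmetric positive definite problems on which all error indicators are bounded by a constant while the true error is arbitrarily large.

## 2 Sketched greedy algorithms

We work over $\mathbb R$, in coordinates that are orthonormal for the inner product of the solution space, so all norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The training set has $m$ elements, and each $A(\mu)\in\mathbb R^{n\times n}$ is invertible. We write $\mathbf r(x;\mu)=b(\mu)-A(\mu)x$. The weight $\eta(\mu)$ of [1] is absorbed by rescaling the equation.

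A matrix $\Theta$ is an *$\varepsilon$-embedding* for a subspace $V$ if
$$|\langle\Theta x,\Theta y\rangle-\langle x,y\rangle|\le\varepsilon\|x\|\|y\|\qquad\text{for all }x,y\in V.$$
Throughout, $0<\varepsilon\le1/2$ and $0<\delta<1$. A *Gaussian matrix* with $k$ rows has independent $N(0,1/k)$ entries. For a fixed $V$ and $k\ge C\varepsilon^{-2}\dim V$, it satisfies [1, Proposition 3.7]
$$\mathbb P(\Theta\text{ is not an }\varepsilon\text{-embedding for }V)\le e^{-c\varepsilon^2k}.\tag{1}$$

**Algorithm.** Draw a Gaussian $\Theta\in\mathbb R^{k\times n}$ and set $U_0=\{0\}$. For $j=0,\dots,r$:

1. Draw a new Gaussian $\Gamma_j\in\mathbb R^{k'\times k}$ and set $\Phi_j=\Gamma_j\Theta$.
2. For each $\mu$, compute $u_j(\mu)\in U_j$ and the indicator $\Delta_j(\mu)=\|\Phi_j\mathbf r(u_j(\mu);\mu)\|$.
3. If $j<r$, let $\mu^{j+1}$ maximize $\Delta_j$, and set $U_{j+1}=U_j+\operatorname{span}\{u(\mu^{j+1})\}$.

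Ties are broken in a fixed order. A run with a stopping tolerance is an initial segment of this run. We distinguish three solvers in step 2.

- **(C) Classical.** $u_j(\mu)$ is the unsketched Galerkin projection, assumed to exist. This option is proposed in [1, Section 5.1].
- **(I) Inner.** $u_j(\mu)$ minimizes $\|\Phi_j\mathbf r(x;\mu)\|$ over $x\in U_j$, as in [2, Section 3.2].
- **(O) Outer.** $\Theta\mathbf r(u_j(\mu);\mu)$ is orthogonal to $\Theta U_j$. This gives Algorithm 2 of [1].

The analysis in [1] requires $\Theta$ to embed the spaces
$$Y_r(\mu)=U_r+A(\mu)U_r+\operatorname{span}\{b(\mu)\}.$$
For (C) and (I), we call a run *$\varepsilon$-accurate* if, for all $j\le r$ and all $\mu$,
$$\sqrt{1-\varepsilon}\,\|\mathbf r(u_j(\mu);\mu)\|\le\Delta_j(\mu)\le\sqrt{1+\varepsilon}\,\rho_j(\mu).$$
Here $\rho_j(\mu)$ is the residual norm of the unsketched method: the Galerkin residual for (C), and the minimal residual over $U_j$ for (I).

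Such a run certifies its errors. For uniformly stable problems it is also a weak greedy algorithm on the training set, so the rates of [10] apply.

## 3 Adaptive use of a random sketch

**Definition 3.1.** A *resketching procedure* has $r$ rounds. In round $j$ it draws a new Gaussian $\Gamma\in\mathbb R^{k'\times k}$ and outputs a label $S_j$ from a finite set. The label is a Borel function of $\Gamma\Theta$, of the earlier labels, and possibly of new independent randomness. Write $S=(S_1,\dots,S_r)$. For a sequence of labels $s$, put
$$\pi_j(s,\Theta)=\mathbb P(S_j=s_j\mid S_{<j}=s_{<j},\Theta),\qquad \ell_j(s,\Theta)=\log\frac{e}{\pi_j(s,\Theta)}.$$
The pair $(s,\Theta)$ is *$(L,H)$-regular* if $\max_j\ell_j\le L$ and $\sum_j\ell_j\le H$.

The greedy algorithm is a resketching procedure with solver (C) or (I). With solver (O) it is not, because $u_j(\mu)$ depends on $\Theta$ directly.

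If there are $m$ labels, then in each round those with $\ell_j>L$ have total probability at most $me^{1-L}$. Hence
$$\mathbb P\Big(\max_j\ell_j(S,\Theta)>L\Big)\le rm\,e^{1-L}.\tag{2}$$

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$\max(1,\log r)\le L\le k',\qquad k\ge C_0\max\{k',\ \sqrt{k'L}\,\log(2rL)\}.\tag{3}$$
*Then, for every resketching procedure, every $H>0$ and every family of Borel sets $B_s\subseteq\mathbb R^{k\times n}$,*
$$\mathbb P\big(\Theta\in B_S\text{ and }(S,\Theta)\text{ is }(L,H)\text{-regular}\big)\le7\sqrt{rL}\;e^{C_0Hk'/k}\,\max_s\mathbb P(\Theta\in B_s)^{1/2}.$$

With $L\asymp\log m$ and $H=rL$, the exponential factor is $m^{O(rk'/k)}$. The union bound has the factor $m^r$.

**Corollary 3.3.** *Consider a resketching procedure with $m$ labels, and let $L=\log(30mr/\delta)\le\min(r,k')$. Assign to each sequence $s$ at most $2mr$ subspaces of dimension at most $d$. If*
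$$k\ge C\Big(\varepsilon^{-2}(d+L)+\varepsilon^{-1}\sqrt{rk'L}\Big),$$
*then, with probability at least $1-\delta/4$, $\Theta$ is an $\varepsilon$-embedding for all the subspaces assigned to $S$.*

**Remark 3.4.** Theorem 3.2 is false if $\Gamma$ samples rows. Take $r=1$ and $n=m$, and output the position of the largest entry of the first sampled row. Let $B_s$ be the event that column $s$ of $\sqrt k\,\Theta$ has an entry above $\sqrt{\log m}$. Then $\mathbb P(\Theta\in B_s)\le k/\sqrt m$, while $\mathbb P(\Theta\in B_S)\to1$ as $m\to\infty$. The bound is violated for $k\approx m^{1/4}$ and $k'=L=H\approx2\log m$.

## 4 Sufficient sketch sizes

In this section $L=\log(30mr/\delta)$, and we assume $L\le r$.

### 4.1 Greedy selection

**Theorem 4.1.** *Use solver (C) and set $d=1$, or use solver (I) and set $d=r+1$. If*
$$k'\ge C\varepsilon^{-2}(d+L),\qquad k\ge C\varepsilon^{-1}\sqrt{rk'L},$$
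*then the run is $\varepsilon$-accurate with probability at least $1-\delta$. If also $k\ge C\varepsilon^{-2}r$, then with the same probability $\Theta$ is in addition an $\varepsilon$-embedding for every $Y_r(\mu)$.*

For the smallest admissible $k'$, this gives $k=O(\varepsilon^{-2}\sqrt r\,L)$ with (C) and $k=O(\varepsilon^{-2}r\sqrt L)$ with (I). The required $k$ grows with $k'$, because a more accurate inner sketch lets the selection learn more about $\Theta$. Section 5 shows that this growth is real.

### 4.2 Sampled selection

Theorem 3.2 charges for how unpredictable the labels are, rather than for their number. We can exploit this by selecting with the exponential mechanism [11]: once its random numbers are fixed, its output is nearly predictable from $\Theta$.

**Theorem 4.2.** *Use solver (I), and in step 3 draw $\mu^{j+1}$ with probability proportional to $\Delta_j(\mu)^{\gamma}$, where $\gamma=L/\varepsilon$. If all indicators vanish, take the first parameter. Suppose that*
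$$k'\ge C\varepsilon^{-2}r,\qquad k\ge C\big(k'+\varepsilon^{-2}\sqrt r\,L\big).$$
*Then, with probability at least $1-\delta$, the run is $\varepsilon$-accurate and $\Delta_j(\mu^{j+1})\ge e^{-\varepsilon}\max_\mu\Delta_j(\mu)$ for all $j<r$.*

For $L\le\sqrt r$ this gives $k=O(\varepsilon^{-2}r)$, as for a reduced space fixed in advance. The order $r$ cannot be improved, since all indicators of solver (I) vanish almost surely once $\dim U_j\ge k$.

**Remark 4.3.** For fast multiplication one may use $\Theta=G\Omega$, where $G$ is Gaussian and $\Omega$ is a structured embedding sized by the union bound. Our results apply to $G$ conditionally on $\Omega$, and only the $k$-row sketch is stored.

## 5 Necessary sketch sizes

**Theorem 5.1.** *Let $r\ge C$, $m\ge r^2$ and $C\log m\le k'\le k$. For solver (I) assume $k'\ge Cr$, and for solver (O) assume $k\ge Cr$. Set $a=1$ for (C) and (I), and choose any $a\in[1,\sqrt{k/k'}]$ for (O). Put*
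$$\Lambda=\frac{a\sqrt{rk'\log m}}{k}.$$
*There is a problem with at most $m$ training parameters, including a distinguished one $\mu^*$, whose matrices $A(\mu)$ are symmetric with spectra in $[1/3,3a^2]$, such that the following hold with probability at least $0.9$.*

1. *The selected parameters determine orthonormal vectors $h,\bar q$ with*
$$\langle\Theta h,\Theta\bar q\rangle\ge c\Lambda-Ck^{-1/2}.$$
*For (I) and (O), both lie in $Y_r(\mu^*)$.*
2. *For (C), $\Delta_r(\mu^*)\ge(c\Lambda-C)\,\|\mathbf r(u_r(\mu^*);\mu^*)\|$, and this residual is nonzero.*
3. *For (I) and (O),*
$$\max_\mu\Delta_r(\mu)\le C\qquad\text{and}\qquad\|u(\mu^*)-u_r(\mu^*)\|\ge c\Lambda-C.$$

*The assertions for (O) also hold without an inner sketch, that is, with $\Gamma_j=I$, $k'=k$ and $a=1$.*

With $a=1$, assertion 1 shows that the term $\varepsilon^{-1}\sqrt{rk'L}$ in Corollary 3.3 is optimal for constant $\delta$. Assertions 2 and 3 show that Theorem 4.1 is optimal for constant $\varepsilon$ and $\delta$.

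For (O), the choice $a=\sqrt{k/k'}$ gives $\Lambda=\sqrt{r\log m/k}$. Thus the union bound of [1, Proposition 5.1] has the right order for every $k'$ in the stated range. For $k\le r\log m$, the example has condition number at most $9r$. Without an inner sketch, it has condition number at most $9$.

## 6 Conclusions and future work

The sketched greedy algorithm can overfit its outer sketch as much as the union bound allows. A regenerated inner sketch limits this effect when the selection has no other access to the outer one. The required size is then of order $\sqrt{rk'\log m}$.

Some cases remain open. For solver (O) with bounded condition number and $k'\ll k$, our lower bound is of order $r+\sqrt{rk'\log m}$, and the best upper bound is still $r\log m$. We have not shown that the term $\sqrt r\,L$ in Theorem 4.2 is necessary. The upper bounds use rotation invariance at both levels. Finally, the lower bounds are worst-case statements in exact arithmetic, with widely separated scales and many affine terms. Problems with few affine terms may behave better.

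## Appendix

### Sampling on random subspaces

We call a random variable $\eta\ge-1$ with mean zero *$\tau$-small* if
$$|\mathbb E[\psi\eta]|\le\tau b\,\mathbb E\psi$$
for every $[0,1]$-valued random variable $\psi$ such that $b:=\log(e/\mathbb E\psi)\le1/\tau$. This property is preserved when $\tau$ increases.

We use the following result.

**Theorem A.1** (Klartag and Regev [9, Theorem 5.2]). *Let $f,g\ge0$ be bounded measurable functions with mean one on the unit sphere of $\mathbb R^N$. Put $s=\log(2\|f\|_\infty)\log(2\|g\|_\infty)$, and let $(x,y)$ be a uniformly distributed orthonormal pair. If $s\le cN$, then $|\mathbb E f(x)g(y)-1|\le Cs/N$.*

In particular, let a $[0,1]$-valued function on the sphere have mean at least $e^{1-\ell}$. The relative change of its mean on passing to a random equator is then $(C\ell/N)$-small.

**Lemma A.2.** *Let $(Z_i)_{0\le i\le T}$ be a nonnegative martingale with $Z_0=1$, and let $K\ge1$. Put $\eta_i=Z_i/Z_{i-1}-1$. Let $\zeta$ be the first $i$ at which $|\eta_i|>1/2$ (a jump) or $|\log Z_i|>K$, with $\zeta=\infty$ if there is none. Suppose that, on $\{\zeta\ge i\}$, $\eta_i$ is $\tau_i$-small conditionally on the past, where $\tau_i\le\tau\le1/2$ is predictable.*

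*Put $\xi_i=\log(1+\eta_i)$ if $i\le\zeta$ and $|\eta_i|\le1/2$, and $\xi_i=0$ otherwise. Let $W_i=\xi_1+\dots+\xi_i$, and let $J$ be the event that $\zeta$ is a jump. Then:*

*(a) $\mathbb P(J)\le CTe^{-1/(2\tau)}$ and $\mathbb E[(1+Z_\zeta)1_J]\le CTe^{K}e^{-1/(2\tau)}$.*

*(b) On $\{\zeta\ge i\}$, the conditional mean of $\xi_i$ is at most $C\tau_i^2$ in absolute value.*

*(c) For $u>0$, $\mathbb P\big(|W_T|>C(T\tau^2+\tau\sqrt{u(T+u)})\big)\le2e^{-u}$.*

*Proof.* Let $\eta$ be $\tau$-small and $\tau\le t\le1$. If $\mathbb P(\eta>t)>e^{1-t/\tau}$, then the multiple of $1_{\{\eta>t\}}$ with mean $e^{1-t/\tau}$ contradicts the definition. The same holds for $-\eta$, and the case $t<\tau$ is trivial. Thus
$$\mathbb P(\pm\eta>t)\le e^{1-t/\tau},\qquad0\le t\le1.\tag{4}$$
We can therefore choose $1_{\{\eta>1/2\}}\le\psi\le1$ with $\mathbb E\psi=e^{1-1/(2\tau)}$. The definition gives $\mathbb E[(1+\eta)\psi]\le\frac32\mathbb E\psi$. Together with (4), this yields
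$$\mathbb E\big[(2+\eta)1_{\{|\eta|>1/2\}}\big]\le Ce^{-1/(2\tau)}.\tag{5}$$
On $\{\zeta\ge i\}$ we have $1+Z_i\le e^K(2+\eta_i)$. Summing (4) and (5) over $i$ proves (a).

For $|\eta|\le1/2$ we have $|\log(1+\eta)-\eta|\le\eta^2$. By (4), $\mathbb E[\eta^21_{\{|\eta|\le1/2\}}]\le C\tau^2$. By (5) and $\mathbb E\eta=0$, also $|\mathbb E[\eta1_{\{|\eta|\le1/2\}}]|\le C\tau^2$. Applied with $\tau_i$, these bounds prove (b).

Finally, $|\xi_i|\le2|\eta_i|$ and $|\xi_i|\le1$, so the conditional tail of $|\xi_i|$ is at most $2e^{1-t/(2\tau)}$ for all $t$. The centered variable therefore has conditional moment generating function at most $e^{C\lambda^2\tau^2}$ for $|\lambda|\le c/\tau$. Chernoff's bound and (b) give (c). ∎

A *frame* is a matrix $Q$ with $k'$ orthonormal rows. For a Borel function $\phi$ of frames, $\nu(\phi)$ denotes its uniform mean, and $\nu_V(\phi)$ its uniform mean over frames with rows in the subspace $V$.

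**Lemma A.3.** *Let $N\ge2k'$, and let $\phi$ be a $[0,1]$-valued function of frames in $\mathbb R^N$ with $\ell:=\log(e/\nu(\phi))\le2k'$. For a uniform unit vector $y$, the variable $\eta=\nu_{y^\perp}(\phi)/\nu(\phi)-1$ is $(C\sqrt{\ell k'}/N)$-small.*

*Proof.* Clearly $\eta\ge-1$ and $\mathbb E\eta=0$. By conditioning, it suffices to test against functions $\psi(y)$. Fix one, and put $b=\log(e/\mathbb E\psi)$.

Let $Q$ be a uniform frame. Let $Z_i$ be the mean of $\psi$ over the unit vectors orthogonal to the first $i$ rows of $Q$, divided by $\mathbb E\psi$. A uniform system of $k'+1$ orthonormal vectors can be generated by drawing either $y$ or $Q$ first. Hence
$$\frac{\mathbb E[\psi\eta]}{\mathbb E\psi}=\frac{\mathbb E[\phi(Q)(Z_{k'}-1)]}{\nu(\phi)}.\tag{6}$$
The sequence $(Z_i)$ is a martingale. By Theorem A.1, Lemma A.2 applies with $T=k'$, $K=1$ and $\tau=Cb/N$, provided that $\tau\le1/2$. Put $t=\tau\sqrt{\ell k'}\ge\tau$. It is enough to bound (6) in absolute value by $Ct$ when $t\le c$.

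Since $\ell\le2k'$, part (c) with $u=\ell v$ gives
$$\mathbb P(|W_T|>C_1vt)\le2e^{-\ell v},\qquad v\ge1.\tag{7}$$
On $\{\zeta=\infty\}$ we have $|Z_T-1|\le2|W_T|$. Moreover, by (7) and $\nu(\phi)=e^{1-\ell}$,
$$\mathbb E[\phi|W_T|]\le C_1t\,\nu(\phi)+\mathbb E(|W_T|-C_1t)_+\le Ct\,\nu(\phi).$$

If $\zeta\le T$ is not a jump, then $Z_\zeta\le3e/2$ and $|W_T|>1$. Optional stopping, part (a), and (7) with $v=1/(C_1t)$ therefore give
$$\mathbb E\big[|Z_T-1|1_{\{\zeta\le T\}}\big]\le\mathbb E\big[(1+Z_\zeta)1_{\{\zeta\le T\}}\big]\le Ck'e^{-1/(2\tau)}+Ce^{-\ell/(C_1t)}.$$
Here $1/\tau=\sqrt{\ell k'}/t\ge(\sqrt{k'}+\ell)/(3t)$. For $t\le c$, both terms are thus at most $Cte^{-\ell}$, as required. ∎

**Lemma A.4.** *Assume (3) with $C_0$ large. Let $\phi$ be a $[0,1]$-valued function of frames in $\mathbb R^k$ with $\ell:=\log(e/\nu(\phi))\le L$. Let $V$ be a uniform subspace of a given dimension at least $k/3$. On an extension of the probability space there is a variable $\lambda\in[1,3L]$ such that*
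$$\mathbb E\lambda\le(1+Ck'/k)\,\ell,\qquad\mathbb P\Big(\lambda\ne\log\frac e{\nu_V(\phi)}\Big)\le\frac1{28r^2L}.$$

*Proof.* Take a flag $\mathbb R^k=V_0\supset\dots\supset V_T=V$ in which each space is a uniform hyperplane of the previous one. Apply Lemma A.2 to $Z_i=\nu_{V_i}(\phi)/\nu(\phi)$ with $K=L$. Put $\lambda_i=\ell-W_i$ and $\lambda=\lambda_T$.

Each $\lambda_i$ equals $\log(e/\nu_{V_{i'}}(\phi))$ for some $i'\le i$, and lies in $[1,2L+\log2]$. On $\{\zeta\ge i\}$ we have $\lambda_{i-1}=\log(e/\nu_{V_{i-1}}(\phi))\le2L$. Lemma A.3 therefore allows the choice
$$\tau_i=C\sqrt{\lambda_{i-1}k'}/k\le\tau:=C\sqrt{2Lk'}/k.$$
Part (b) gives $\mathbb E\lambda_i\le(1+Ck'/k^2)\,\mathbb E\lambda_{i-1}$. Since $T\le k$, the first assertion follows.

The equality in the second assertion holds on $\{\zeta=\infty\}$. By (3), $k\le CL/\tau^2$ and $1/\tau\ge cC_0\log(2rL)$. Part (a) then gives $\mathbb P(J)\le CLe^{-1/(4\tau)}\le1/(56r^2L)$.

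Stopping without a jump forces $|W_T|>L$. For $u=10L$, the threshold in part (c) is at most $CL\sqrt{k'/k}\le L$. So this event has probability at most $2e^{-10L}\le1/(56r^2L)$. ∎

### Proof of Theorem 3.2

Write $\Gamma=(\Gamma\Gamma^T)^{1/2}Q$. The frame $Q$ is uniform and independent of the first factor, which we count as part of the procedure's own randomness. Thus there are probability vectors $f_j(\cdot\mid s_{<j},Q\Theta)$ such that
$$\pi_j(s,\Theta)=\nu(\phi_j),\qquad\phi_j(Q)=f_j(s_j\mid s_{<j},Q\Theta).$$
For a subspace $V\subseteq\mathbb R^k$, put
$$p(s,\Theta)=\prod_j\nu(\phi_j),\qquad p_V(s,\Theta)=\prod_j\nu_V(\phi_j).$$
Both sum to one over $s$, and $p(\cdot,\Theta)$ is the law of $S$ given $\Theta$. The function $p_V$ depends on $\Theta$ only through $P_V\Theta$, where $P_V$ is the orthogonal projector onto $V$.

Fix a regular pair $(s,\Theta)$, and let $V$ be uniform of dimension $\lfloor k/2\rfloor$. Apply Lemma A.4 to each $\phi_j$, once with $V$ and once with $V^\perp$. The sum $X$ of the resulting $2r$ variables satisfies
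$$0\le X\le6rL,\qquad\mathbb EX\le2\sum_j\ell_j+2CHk'/k.$$
By Markov's inequality, $X\le\mathbb EX+1$ with probability at least $1/(\mathbb EX+1)\ge1/(7rL)$. The exceptional events of Lemma A.4 have total probability at most $1/(14rL)$. So, with probability at least $1/(14rL)$,
$$p_V\,p_{V^\perp}=e^{2r-X}\ge p^2\,e^{-1-2CHk'/k}.$$
Consequently, for every pair $(s,\Theta)$,
$$p(s,\Theta)^2\,1_{\rm regular}\le14e\,rL\,e^{2CHk'/k}\;\mathbb E_V\big[p_V(s,\Theta)\,p_{V^\perp}(s,\Theta)\big].\tag{8}$$

Now average over $\Theta$. For fixed $V$, the matrices $P_V\Theta$ and $P_{V^\perp}\Theta$ are independent. By rotation invariance, $q(s)=\mathbb E_\Theta p_V$ and $q'(s)=\mathbb E_\Theta p_{V^\perp}$ do not depend on $V$. The last factor in (8) therefore has mean $q(s)q'(s)$. By the Cauchy–Schwarz inequality, the probability in the theorem is
$$\sum_s\mathbb E\big[p(s,\Theta)1_{\rm regular}1_{B_s}(\Theta)\big]\le7\sqrt{rL}\,e^{CHk'/k}\sum_s\sqrt{q(s)q'(s)}\;\mathbb P(\Theta\in B_s)^{1/2}.$$
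Since $q$ and $q'$ are probability vectors, $\sum_s\sqrt{q(s)q'(s)}\le1$. ∎

### Proof of Corollary 3.3

Let $B_s$ be the set of matrices that fail to embed one of the subspaces assigned to $s$. By (1), $\mathbb P(\Theta\in B_s)\le e^{L-c\varepsilon^2k}$. The hypothesis on $k$ gives $rLk'/k\le\varepsilon^2k/C^2$.

If $k<C_0k'$, then $\varepsilon^2k\ge C^2rL/C_0$, and a union bound over the $m^r\le e^{rL}$ sequences suffices.

Otherwise (3) holds, because $\log(2rL)\le2\sqrt r$. For $H=rL$ and $C$ large, the bound of Theorem 3.2 is at most $e^{-L}\le\delta/30$. By (2), regularity fails with probability at most $\delta/10$. ∎

### Proof of Theorem 4.1

Let $R_j(\mu)$ be the span of $\mathbf r(u_j(\mu);\mu)$ for (C), and the space $A(\mu)U_j+\operatorname{span}\{b(\mu)\}$ for (I). These at most $2mr$ spaces have dimension at most $d$ and are determined by the selected parameters.

Since $rL\ge d+L$, the hypotheses imply $k\ge C\varepsilon^{-2}(d+L)$. By Corollary 3.3, $\Theta$ is an $\varepsilon/3$-embedding for all these spaces, except with probability $\delta/4$.

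The matrix $\Gamma_j$ is independent of $(\Theta,U_j)$. By (1), it is an $\varepsilon/3$-embedding for $\Theta R_j(\mu)$ for all $j$ and $\mu$, except with probability $\delta/4$. Then $\Phi_j$ preserves squared norms on $R_j(\mu)$ up to factors $1\pm\varepsilon$, which implies accuracy. The last assertion is Corollary 3.3 applied to the spaces $Y_r(\mu)$. ∎

### Proof of Theorem 4.2

Draw independent standard exponential variables $\xi_{j,\mu}$ in advance, and at iteration $j$ select the minimizer of $\xi_{j,\mu}/\Delta_j(\mu)^\gamma$. This realizes the required distribution. Conditionally on $\xi$, the algorithm is a resketching procedure, and we define $p$ and $\ell_j$ under this conditioning. We bound $\sum_j\ell_j$ by the rank argument of [12, 13].

Condition on $\Theta$ and on the iterations before $j$. Let $w_\mu$ be proportional to $\min_{x\in U_j}\|\Theta\mathbf r(x;\mu)\|^\gamma$, with $\sum_\mu w_\mu=1$. Let $N_j$ be the rank of the selected parameter in the increasing order of $\xi_{j,\mu}/w_\mu$. If all the minima vanish, use the fixed order, so that $N_j=1$.

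By rotation invariance of $\Gamma_j$, $\Delta_j(\mu)^\gamma$ is proportional to $w_\mu X_\mu$, where each $X_\mu$ has the law of $X=(\chi^2_\kappa)^{\gamma/2}$ and $\kappa=k'-\dim U_j$. The $X_\mu$ may be dependent. Put $\bar X=\sum_\mu w_\mu X_\mu$.

Given $\Gamma_j$, the parameter $\mu$ is selected with probability $w_\mu X_\mu/\bar X$. The minimum $t$ of $\xi_{j,\mu}/(w_\mu X_\mu)$ is independent of the selection and has mean $1/\bar X$. Given the selection $\mu$ and $t$, the variables $\xi_{j,\mu'}-tw_{\mu'}X_{\mu'}$ for $\mu'\ne\mu$ are standard exponential. So $\mu'$ is ranked before $\mu$ with probability at most $tw_{\mu'}X_\mu$. By the inequalities of Jensen and Cauchy–Schwarz,
$$\mathbb EN_j-1\le\mathbb E\sum_\mu\frac{w_\mu X_\mu^2}{\bar X^2}\le\sum_{\mu,\mu'}w_\mu w_{\mu'}\,\mathbb E\frac{X_\mu^2}{X_{\mu'}^2}\le\big(\mathbb EX^4\,\mathbb EX^{-4}\big)^{1/2}\le e^{C\gamma^2/k'}.$$
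For the last step, $\log(\mathbb EX^4\,\mathbb EX^{-4})$ is the second difference of the log-gamma function at $\kappa/2$ with step $2\gamma\le\kappa/4$. The second derivative of that function is at most $2/x$ for $x\ge1$.

Iterated conditioning and Markov's inequality now give $\prod_jN_j\le e^L(2e^{C\gamma^2/k'})^r$, except with probability $e^{-L}$.

Given $(\Theta,\xi)$, the ranks are functions of the sequence $s$, and the numbers $q(s)=\prod_j[N_j(N_j+1)]^{-1}$ have sum at most one. Hence $p(S,\Theta)\ge e^{-L}q(S)$, except with probability $e^{-L}$. Outside these two events, and since $L\le r$,
$$\sum_j\ell_j=r+\log\frac1{p(S,\Theta)}\le H:=Cr(1+\gamma^2/k').$$

The hypotheses make $Hk'/k$ an arbitrarily small multiple of $\varepsilon^2k$ when their constants are large. They also imply (3), because
$$\sqrt{k'L}\,\log(2rL)\le C\sqrt{k'L}\,r^{1/4}\le C(k'+\sqrt r\,L).$$
Apply (2) and Theorem 3.2 conditionally on $\xi$, as in Corollary 3.3. This shows that $\Theta$ is an $\varepsilon/3$-embedding for all $R_j(\mu)$, except with probability $\delta/10+3e^{-L}\le\delta/4$. Accuracy follows as in Theorem 4.1.

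Finally, a parameter with indicator below $e^{-\varepsilon}$ times the maximum is selected at some iteration with probability at most $rme^{-L}=\delta/30$. ∎

### Proof of Theorem 5.1

*The problem.* Put $M=\lfloor(m-2)/(r-1)\rfloor$, so that $\log M\ge c\log m$. Take orthonormal vectors $f_0,\dots,f_{r-1}$ and $q_{j,i}$, for $1\le j<r$ and $1\le i\le M$. For (I) and (O), let $h=f_0$. For (C), let $h$ be one more orthonormal vector.

For $1\le j<r$, let $A_j$ be the identity on $\{h,f_j\}^\perp$. In the basis $(h,f_j)$, define
$$\text{(C)}:\ A_j=\begin{pmatrix}2&1\\1&1\end{pmatrix},\ v_j=f_j;\qquad\text{(I), (O)}:\ A_j=\begin{pmatrix}1&-a\\-a&2a^2\end{pmatrix},\ v_j=\frac{ah+f_j}{a^2}.$$
The traces and determinants show that the spectra lie in $[1/3,3a^2]$. The vector $g_j=A_jv_j$ equals $h+f_j$ for (C), and $f_j$ otherwise.

For a large number $t$, the training set is as follows, with $b=Au$.

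| Parameter | $A$ | $u$ |
|---|---|---|
| $0$ | $I$ | $t^rf_0$ |
| $(j,i)$ | $A_j$ | $t^{r-j}v_j+q_{j,i}$ |
| $\mu^*$ | $I$ | $(r-1)^{-1/2}\sum_{j=1}^{r-1}t^{r-j}v_j$ |

We exhibit an event of probability at least $0.95$, not depending on $t$, on which the assertions hold for all sufficiently large $t$. Some deterministic $t$ then achieves probability $0.9$.

*Step 1: the limiting solvers.* Put $F_j=\operatorname{span}\{f_0,\dots,f_{j-1}\}$ and $F=F_r+\operatorname{span}\{h\}$. For a given operator $A$ and reduced space $U$, the residual is a linear function of $b$ that vanishes on $AU$.

Almost surely, for each of our operators, this linear map is well defined and continuous in $U$ at $F_j$. For (C) this follows from positive definiteness, and for (I) from injectivity of $\Phi_j$ on $F$. For (O), the determinant of the reduced system is a nonzero polynomial in $\Theta$.

Let $\mathcal R_j(A)$ denote $\Phi_j$ times this map at $U=F_j$. We claim that, for $1\le j<r$,
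$$\langle\mathcal R_j(A_j)g_j,\ \mathcal R_j(A_j)q_{j,i}\rangle=\langle w_j,\Theta q_{j,i}\rangle,$$
where $w_j$ depends only on $\Gamma_j$ and $\Theta|_F$. We also claim that, with probability at least $0.99$, for all such $j$,
$$\|\mathcal R_j(A_j)g_j\|\ge c,\qquad\|\mathcal R_j(I)v_j\|\le C,\qquad\langle w_j,\Theta h\rangle\ge ca\sqrt{k'/k}\,\|w_j\|.\tag{9}$$
Below, "embeds" means "is a $1/10$-embedding for". The embedding events that we use hold simultaneously with the required probability, by (1) and the hypotheses. So do the bounds $\|\Gamma_j\|\le3\sqrt{k/k'}$.

**Solver (C).** Here $\mathcal R_j(A)x=\Phi_jx$ for $x\perp F_j$, so $w_j=\Gamma_j^T\Phi_jg_j$. Suppose that $\Theta$ embeds $\operatorname{span}\{h,f_j\}$ and that $\Gamma_j$ embeds its image. Then $\langle w_j,\Theta h\rangle=\langle\Phi_j(h+f_j),\Phi_jh\rangle\ge1/2$, and (9) follows.

**Solver (I).** Here $\mathcal R_j(A_j)=\Pi\Phi_j$, where $\Pi$ projects orthogonally onto $(\Phi_jA_jF_j)^\perp$. With $y=\Pi\Phi_jf_j$ we have $w_j=\Gamma_j^Ty$. Since $h-f_j\in A_jF_j$, also $\Pi\Phi_jh=y$, and so $\langle w_j,\Theta h\rangle=\|y\|^2$.

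Suppose that $\Theta$ embeds $F$ and that $\Gamma_j$ embeds $\Theta F$. Then $\|y\|\ge c\operatorname{dist}(f_j,A_jF_j)=c/\sqrt2$, and (9) follows.

**Solver (O).** Here $\mathcal R_j(A_j)=\Gamma_j\Pi\Theta$, where $\Pi$ projects onto $(\Theta F_j)^\perp$ along $\Theta A_jF_j$. Let $P_j$ be the orthogonal projector onto $(\Theta F_j)^\perp$. Let $z\in\Theta F_j$ satisfy $\langle z,\Theta h\rangle=1$ and $\langle z,\Theta f_l\rangle=0$ for $1\le l<j$. Put $y=\Pi\Theta f_j$. Since $\Pi$ annihilates $\Theta(h-af_j)$ and these $\Theta f_l$,
$$\Pi x=P_jx+a\langle z,x\rangle y,\qquad y=\frac{P_j\Theta f_j}{1-a\langle z,\Theta f_j\rangle},\qquad w_j=P_j\Gamma_j^T\Gamma_jy+a\|\Gamma_jy\|^2z.$$
Suppose that $\Theta$ embeds $F$ and that $\Gamma_j$ embeds the line through $P_j\Theta f_j$. Then $\|z\|\le2$. The vector $\Theta f_j$ is independent of $z$, and $a^2/k\le1/k'$, so we may also assume $a|\langle z,\Theta f_j\rangle|\le1/2$, at a cost of $2e^{-ck'}$ in probability.

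It follows that $c\le\|\Gamma_jy\|\le C$, that $\langle w_j,\Theta h\rangle=a\|\Gamma_jy\|^2$, and that $\|w_j\|\le C\sqrt{k/k'}$. Also $\mathcal R_j(I)v_j=a^{-2}\Gamma_jP_j\Theta f_j$. This proves (9).

*Step 2: the selected parameters.* Let $i_j$ be the almost surely unique maximizer of $\langle w_j,\Theta q_{j,i}\rangle$. For large $t$, iteration $0$ selects the parameter $0$. We show by induction that iteration $j\ge1$ selects $(j,i_j)$.

By the induction hypothesis, $U_j\to F_j$ as $t\to\infty$. The parameter $0$ has indicator zero. For $l<j$, the right-hand side of $(l,i)$ equals $q_{l,i}-q_{l,i_l}$ modulo $A_lU_j$, so its indicator is $O(1)$. For $l>j$, the indicator is $O(t^{r-j-1})$. Moreover,
$$t^{j-r}\Delta_j(\mu^*)\to(r-1)^{-1/2}\|\mathcal R_j(I)v_j\|,\qquad t^{j-r}\Delta_j(j,i)\to\|\mathcal R_j(A_j)g_j\|.$$
By (9) and $r\ge C$, some $(j,i)$ is selected. Up to a term independent of $i$, $\Delta_j(j,i)^2$ equals $2t^{r-j}(\langle w_j,\Theta q_{j,i}\rangle+o(1))$. So the selected index is $i_j$.

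*Step 3: accumulation of the bias.* Put $\bar q=(r-1)^{-1/2}\sum_jq_{j,i_j}$. This is a unit vector orthogonal to $F$, and $b(\mu^*)+\bar q\in U_r$. In particular $\bar q\in Y_r(\mu^*)$. For (I) and (O), also $h\in U_r$.

Condition on $\Theta|_F$ and on all the $\Gamma_j$. The vectors $\sqrt k\,\Theta q_{j,i_j}$ are independent. The component of the $j$th along $w_j$ is the maximum of $M$ standard normal variables, which has mean at least $c\sqrt{\log M}$ and variance at most one. Its orthogonal component is an independent standard Gaussian vector.

By (9), $\langle\Theta h,\Theta\bar q\rangle$ thus has conditional mean at least $c\Lambda$ and conditional variance at most $\|\Theta h\|^2/k$. Chebyshev's inequality proves assertion 1, except with probability $0.01$.

For (C), the residual at $\mu^*$ tends to $-\bar q$, and the indicator tends to $\|\Gamma_r\Theta\bar q\|$. By (1), the latter is at least $\frac12\|\Theta\bar q\|\ge c\Lambda-C$, except with probability $0.01$. This proves assertion 2.

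*Step 4: the false certificate.* Consider (I) and (O). The space $F=F_r$ is invariant under every $A(\mu)$. Let $P$ be the orthogonal projector onto $(\Theta F)^\perp$. Every final indicator has a limit at most $\|\Gamma_rP\Theta x\|$, where $x$ is $0$, $\bar q$, or one of the differences $q_{j,i}-q_{j,i_j}$. By (1), all $\|\Theta q_{j,i}\|$ are at most $2$, except with probability $0.01$.

To bound $P\Theta\bar q$, condition on $\Theta|_F$ only, and let $D=I-2P$. Replacing $\Gamma_j$ by $\Gamma_jD$ and each $\Theta q_{j,i}$ by $D\Theta q_{j,i}$ preserves their joint law. By the formulas of Step 1, it replaces $w_j$ by $Dw_j$. It therefore preserves $i_j$ and changes the sign of $P\Theta q_{j,i_j}$. If $\Gamma_j=I$, then $w_j\in\Theta F$, and it suffices to reflect the vectors $\Theta q_{j,i}$.

The vectors $P\Theta q_{j,i_j}$ are thus conditionally independent and symmetric. Hence
$$\mathbb E\|P\Theta\bar q\|^2\le\mathbb E\max_i\|\Theta q_{1,i}\|^2\le C,$$
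and $\|P\Theta\bar q\|\le C$ except with probability $0.01$. With one more exception of probability $0.01$, the independent matrix $\Gamma_r$ at most doubles the norms of all the vectors $P\Theta x$ above and, for (I), embeds $\Theta F$. Therefore $\max_\mu\Delta_r(\mu)\le C$ for large $t$.

Since $A(\mu^*)=I$, the error at $\mu^*$ equals the residual. It tends to $x-\bar q$ for some $x\in F$, so its limiting norm is at least $\|x\|$. For (O), $\Theta x=(I-P)\Theta\bar q$. For (I), $\Gamma_r\Theta x$ is the orthogonal projection of $\Gamma_r\Theta\bar q$ onto $\Gamma_r\Theta F$, so it differs from $\Gamma_r(I-P)\Theta\bar q$ by at most $\|\Gamma_rP\Theta\bar q\|\le C$. In both cases,
$$\|x\|\ge c\|(I-P)\Theta\bar q\|-C\ge c\langle\Theta h,\Theta\bar q\rangle-C\ge c\Lambda-C.$$
This proves assertion 3. ∎
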